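# Minimum cross-entropy is the only stable and logically consistent extension of Jeffrey's rule on four or more worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kern-Isberner characterized the adaptation of a prior to probabilistic conditionals at minimum cross-entropy (ME) by four postulates. One of them, the functional concept, prescribes a product formula for the posterior with continuous factors that are the same for all problems.

We characterize ME without any such formula. On a finite space with at least four worlds, ME is the only adaptation operator that follows Jeffrey's rule for a single unconditional fact, keeps a prior that already satisfies the new information, and obeys her postulate of logical consistency. No continuity, independence or optimization assumption is made. None of the three conditions can be omitted, and the statement fails on three worlds. It remains true on four or more worlds when arbitrary linear equality constraints are admitted.

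We also show that the original postulates are redundant. On at least seven worlds, hence for three or more binary variables, the functional concept forces ME together with either logical consistency or representation invariance alone.

*Keywords:* Minimum cross-entropy; Probabilistic conditionals; Jeffrey's rule; Belief revision; Functional equations

## 1. Introduction

When new information fixes the probability of one event, the standard response is Jeffrey's rule [6]: rescale the prior inside and outside the event. There is much less agreement when the information fixes a conditional probability, since one must then decide what happens to the probability of the antecedent. The principle of minimum cross-entropy (ME) gives one answer, which has long been disputed [5,13].

Kern-Isberner [7, Theorem 31] proved that ME is the only method of adapting a prior to a set of conditionals that satisfies conditional preservation (P1), a functional concept (P2), logical consistency (P3) and representation invariance (P4). The first two postulates already fix the posterior up to a continuous function of two variables, and the last two identify that function. We derive both the form and the function from three requirements:

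- **(J)** *Jeffrey's rule* is used when the information is a single unconditional fact;
- **(S)** *stability*: a prior that satisfies the information is kept;
- **(P3)** *logical consistency*: adapting first to a part of the information and then to all of it has the same result as adapting to all of it at once.

Postulate (J) is the special case of (P1) for a single fact. Postulate (S) is not on the original list. It takes the place of both (P2) and (P4), and some replacement is necessary, because (P1), (P3) and (P4) together do not imply ME. We also strengthen the original theorem without introducing any new postulate: on at least seven worlds, either (P3) or (P4) can be deleted from it.

Several other characterizations are known. Shore and Johnson [10] assume that a functional is optimized; see Uffink [12] on the role of their independence axiom. Paris and Vencovská [9] treat inference without a prior and use continuity and independence principles. The closest work besides [7] is that of Csiszár [3]. He obtains ME from transitivity, which corresponds to (P3), and a scaling postulate akin to Jeffrey's rule, so the idea of combining these two is his. His rules, however, are defined on all linear constraints and are assumed to be local and regular, and regularity includes continuity. We assume neither locality nor regularity, and conditionals suffice.

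More recently, Zhao [14] characterized ME for qualitative comparisons of events. Dominiak, Kovach and Tserenjigmid [4] work with rules that minimize a distance. There, Jeffrey's rule leads to the $f$-divergences, and a further independence axiom selects Kullback–Leibler divergence. Trésor, van de Laar and de Vries [11] use preorders on measures, locality and invariance under reweighting. Our argument uses no distance or preorder.

Sections 2 and 3 fix the setting and recall the ME-solution. Section 4 develops the consequences of (S) and (P3), and Section 5 adds (J). Section 6 contains the main theorem, its extension to linear constraints and the counterexamples. Section 7 returns to the original postulates, and Section 8 concludes. Proofs are collected in the Appendix.

## 2. Conditionals and adaptation operators

Let $\Omega=\{1,\dots,N\}$ be a fixed set of worlds. For a language with $m$ binary variables, $N=2^m$, and formulas are identified with subsets of $\Omega$. We abbreviate $\{1,2\}$ to $12$, and so on. The indicator of $S$ is $1_S$, that of world $i$ is $e_i$, and $p_i=P(\{i\})$.

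A *conditional* is an expression $d=A\rightsquigarrow B[x]$ with $x\in[0,1]$. Put
$$U_d=A\cap B,\qquad V_d=A\setminus B,\qquad A_d=A,\qquad f_d=1_{U_d}-x1_{A_d}.$$
Then $Q\models d$ means $Q(A)>0$ and $E_Qf_d=0$. A *fact* $S[y]$ is the conditional $\Omega\rightsquigarrow S[y]$. For disjoint nonempty $U,V$ and $r>0$, we write $\langle U:V\rangle_r$ for $U\cup V\rightsquigarrow U[r/(1+r)]$. It says that $Q(U)=rQ(V)>0$.

Let $\mathcal R$ be a finite set of conditionals and $L(\mathcal R)$ the linear span of the $f_d$, $d\in\mathcal R$. We call $\mathcal R$ *$P$-consistent* if it has a model $Q\ll P$, and then $(P,\mathcal R)$ is a *problem*. The prior may have zeros. The models $Q\ll P$ form a convex set, so there is a largest support among them. Let $M(P,\mathcal R)$ be the set of models with that support.

An *adaptation operator* assigns to each problem a distribution $P*\mathcal R$ with
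$$P*\mathcal R\models\mathcal R,\qquad P*\mathcal R\ll P.$$
We write $P*d$ for $P*\{d\}$.

In [7], only *explicit* problems are admitted: every new zero that $\mathcal R$ forces must be demanded directly by a conditional with probability $0$ or $1$. Our main theorem holds on either domain, since its proof for an explicit problem uses only explicit auxiliary problems.

## 3. The principle of minimum cross-entropy

The ME-adaptation $P*_e\mathcal R$ minimizes $\sum_iq_i\log(q_i/p_i)$ over the models of $\mathcal R$. For a real function $h$, let $P^h$ be the distribution proportional to $Pe^h$. It depends only on the values of $h$ on the support of $P$, up to an additive constant. We use the following standard description ([2]; compare [7, Proposition 30]).

**Proposition 1.** *Let $T$ be the support of the members of $M(P,\mathcal R)$. Then $P*_e\mathcal R$ is the unique model of $\mathcal R$ of the form $P(\cdot|T)^h$ with $h\in L(\mathcal R)$.*

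For comparison, (P1) requires only that $P*\mathcal R=P(\cdot|T)^h$ with $h$ in the span of all $1_{U_d}$ and $1_{V_d}$ [7, Theorem 11]. Postulate (P4) requires sets with the same models to give the same posterior.

**Example 2** (*Judy Benjamin* [13]). Four regions are equally probable. Regions 1 and 2 are enemy territory, and a message reports $\langle1:2\rangle_3$. ME raises the probability of friendly territory from $1/2$ to $1/(1+2\cdot3^{-3/4})\approx0.533$. Adams conditioning, advocated in [5], leaves it at $1/2$. Both answers have the form allowed by (P1).

## 4. Stability and logical consistency

**Postulate (S): stability.** If $P\models\mathcal R$, then $P*\mathcal R=P$.

**Postulate (P3): logical consistency.** If $\mathcal R_1\cup\mathcal R_2$ is $P$-consistent, then
$$P*(\mathcal R_1\cup\mathcal R_2)=(P*\mathcal R_1)*(\mathcal R_1\cup\mathcal R_2).$$
This includes the requirement that the right-hand side be defined.

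Both are familiar properties of ME [2,7], and postulates of this kind are also used for general belief change [8]. Together they allow us to insert a preliminary adaptation to any consequence of the information.

**Lemma 3.** *Assume (S) and (P3).*

(i) $P*\mathcal R\in M(P,\mathcal R)$.

(ii) *If every member of $M(P,\mathcal R)$ satisfies $\mathcal R'$, then $(P*\mathcal R')*\mathcal R=P*\mathcal R$.*

*In particular, (P4) holds.*

Our method is to study the changes of the prior that have no effect on the posterior.

**Definition 4.** Let $\Delta_T$ be the set of distributions with support exactly $T$, and let $M_T(\mathcal R)$ be the set of models of $\mathcal R$ in $\Delta_T$. If this set is nonempty, $\mathcal R$ is *$T$-feasible*, and we put
$$G_T(\mathcal R)=\{h\in\mathbb R^T:\ P^{th}*\mathcal R=P*\mathcal R\text{ for all }P\in\Delta_T,\ t\in\mathbb R\}.$$
A $T$-feasible conditional $d$ is *entropic on $T$* if $f_d\in G_T(d)$.

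Here functions are restricted to $T$. The set $G_T(\mathcal R)$ is a linear space containing the constants. If $\mathcal R$ is $T$-feasible, then $M(P,\mathcal R)=M_T(\mathcal R)$ for all $P\in\Delta_T$.

**Lemma 5.** *Assume (S) and (P3). Let $\mathcal R$, $\mathcal R'$ and $d$ be $T$-feasible, and let $P\in\Delta_T$.*

(i) *If $M_T(\mathcal R)\subseteq M_T(\mathcal R')$, then $G_T(\mathcal R')\subseteq G_T(\mathcal R)$.*

(ii) *If all members of $\mathcal R$ are entropic on $T$, then $P*\mathcal R=P*_e\mathcal R$. Conversely, $d$ is entropic on $T$ if adaptation to $d$ agrees with ME throughout $\Delta_T$.*

(iii) *Suppose that $P*d\models\mathcal R$, that all members of $\mathcal R$ are entropic on $T$, and that $f_d\in L(\mathcal R)$. Then $P*d=P^h$ for some $h\in L(\mathcal R)$.*

## 5. Jeffrey's rule

**Postulate (J): Jeffrey's rule.** For every $P$-consistent fact $S[y]$,
$$P*S[y]=y\,P(\cdot|S)+(1-y)\,P(\cdot|\Omega\setminus S),$$
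where a term of weight zero is omitted.

For $y=1$ this is ordinary conditioning. Although (J) mentions only facts, logical consistency carries it over to conditionals.

**Lemma 6.** *Assume (J), (S) and (P3). Let $d$ be $T$-feasible and $P\in\Delta_T$.*

(i) *Every $T$-feasible fact $S[y]$ is entropic on $T$; equivalently, $1_S\in G_T(S[y])$.*

(ii) *$P*d=P^h$ for some $h\in\operatorname{span}(1_{U_d},1_{V_d})$.*

(iii) *If $A_d\cap T\subseteq T'\subseteq T$, then $(P*d)(\cdot|T')=P(\cdot|T')*d$.*

Part (ii) leaves one number undetermined, the posterior probability of the antecedent. This is the freedom that (P2) restricts in [7]. The central step of this paper is that four worlds already remove it.

**Proposition 7.** *Assume (J), (S) and (P3). If $|T|=4$, then every conditional $\langle i:j\rangle_r$ with $i,j\in T$ is entropic on $T$.*

The idea is as follows. Combine the conditional with a fact that cuts across its antecedent. By (P3), a change of the prior that is invisible to either of them is invisible to the pair. By (S), no sequence of such changes can lead from one model of the pair to another. This forces the invisible changes for the conditional to lie on a straight line in logarithmic coordinates. Implications between conditionals then determine its slope.

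Conditioning and Lemma 5 extend the result to all worlds and to arbitrary antecedents.

**Proposition 8.** *Assume (J), (S), (P3) and $N\ge4$. Every satisfiable conditional with probability in $(0,1)$ is entropic on $\Omega$.*

## 6. Uniqueness and the main theorem

**Theorem 9 (Main Theorem).** *Let $N\ge4$. An adaptation operator satisfies (J), (S) and (P3) if and only if $P*\mathcal R=P*_e\mathcal R$ for every problem $(P,\mathcal R)$.*

The statement is also true, trivially, for $N\le2$. It therefore holds for every finite language of binary variables.

**Example 2** (*continued*). On the four regions, an operator that leaves the probability of friendly territory at $1/2$ must violate (J), (S) or (P3), however it treats other problems.

The same postulates determine adaptation to expectations. A *linear constraint* $\langle f\rangle$, with $f\in\mathbb R^\Omega$, is satisfied by $Q$ if $E_Qf=0$.

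**Theorem 10.** *Let $N\ge4$, and let $*$ be an adaptation operator defined for all priors $P$ and all finite $P$-consistent sets of conditionals and linear constraints. Then $*$ satisfies (J), (S) and (P3) if and only if it is the ME-operator.*

The next result shows that the hypotheses of Theorem 9 are needed.

**Proposition 11.** *In each of the following cases there is an adaptation operator different from $*_e$ with the stated properties.*

(i) *$N=3$, and (J), (S), (P3) hold.*

(ii) *$N\ge4$, and (J), (S) hold.*

(iii) *$N\ge4$, and (P1), (P3), (P4), hence also (J), hold.*

(iv) *$N\ge4$, (S) and (P3) hold, and (J) holds for $y\in\{0,1\}$.*

## 7. The functional concept revisited

In this section operators are defined on explicit problems, as in [7]. We use the functional concept in the following form.

**Postulate (P2): functional concept.** There are a continuous function $\psi:(0,1)\times\mathbb R\to\mathbb R$ and constants $c_0,c_1>0$ such that every $P*\mathcal R$ is proportional to $P\prod_{d\in\mathcal R}w_d$. Here $w_d=1$ outside $A_d$, and for $d$ with probability $x$:

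- if $0<x<1$, then $w_d=\exp(\lambda_d1_{U_d}+\psi(x,\lambda_d)1_{A_d})$ for some real $\lambda_d$ depending on the problem;
- if $x=1$, then $w_d$ is $c_1$ on $U_d$ and $0$ on $V_d$;
- if $x=0$, then $w_d$ is $0$ on $U_d$ and $c_0$ on $V_d$.

The original postulate implies this one: take $\psi(x,\lambda)=\log F^-(x,e^\lambda)$, $c_1=F^+(1,\infty)$ and $c_0=F^-(0,0)$. We omit the limit conditions that tie these constants to $F^\pm$ in [7]. Note that (P2) implies (P1).

**Theorem 12.** *Let $N\ge7$. An adaptation operator that satisfies (P2) and at least one of (P3) and (P4) is the ME-operator.*

In [7], (P3) makes $\psi$ linear in $\lambda$, and (P4) determines the slope. We show that (P4) also gives linearity, and that the slope is then forced by the existence of a posterior for every problem.

**Corollary 13.** *Let $N\ge7$, and take (P2) as stated above. A subset of the postulates (P1)–(P4) characterizes ME if and only if it contains (P2) and at least one of (P3) and (P4).*

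## 8. Conclusion and future work

On a finite space with at least four worlds, Jeffrey's rule has exactly one stable and logically consistent extension to conditionals, and exactly one to linear constraints. Conditional preservation, the product form of the posterior and representation invariance all follow from these three requirements.

Two questions remain open here. We do not know whether Theorem 12 holds for $4\le N\le6$, and in particular for two variables. We also do not know how small a family of facts suffices in (J).

## Appendix A. Proofs

**Proof of Lemma 3.** (i) Let $Q\in M(P,\mathcal R)$, and let $\mathcal R_2$ consist of the facts $\{i\}[q_i]$, $i\in\Omega$. The only model of $\mathcal R\cup\mathcal R_2$ is $Q$. By (P3) this set is $(P*\mathcal R)$-consistent, so $Q\ll P*\mathcal R$.

(ii) Put $P'=P*\mathcal R'$. Since $P*\mathcal R\models\mathcal R'$, part (i) gives $P*\mathcal R\ll P'\ll P$. Hence $M(P',\mathcal R)=M(P,\mathcal R)$. For $P''\in\{P,P'\}$, the distribution $P''*\mathcal R$ therefore satisfies $\mathcal R\cup\mathcal R'$, and
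$$P''*(\mathcal R\cup\mathcal R')=(P''*\mathcal R)*(\mathcal R\cup\mathcal R')=P''*\mathcal R.$$
By (P3) the left-hand side is the same for both choices of $P''$. This proves (ii).

If $\mathcal R$ and $\mathcal R'$ have the same models, (ii) and (S) give $P*\mathcal R=P*\mathcal R'$. □

**Proof of Lemma 5.** (i) For $h\in G_T(\mathcal R')$, Lemma 3 gives
$$P^{th}*\mathcal R=(P^{th}*\mathcal R')*\mathcal R=(P*\mathcal R')*\mathcal R=P*\mathcal R.$$

(ii) By (i), $L(\mathcal R)\subseteq G_T(\mathcal R)$. Write $P*_e\mathcal R=P^h$ with $h\in L(\mathcal R)$. Then $P*\mathcal R=P^h*\mathcal R=P^h$ by (S). The converse holds because $P^{tf_d}*_ed=P*_ed$ by Proposition 1.

(iii) We have $M_T(\mathcal R)\subseteq M_T(d)$. Thus $P*\mathcal R=(P*d)*\mathcal R=P*d$, and (ii) applies. □

**Proof of Lemma 6.** (i) The right-hand side in (J) is the same for $P$ and $P^{t1_S}$.

(ii) Put $Q=P*d$, and apply Lemma 5(iii) to the two facts $U_d[Q(U_d)]$ and $V_d[Q(V_d)]$. Their span contains $f_d$, because $E_Qf_d=0$ gives
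$$f_d=(1-x)\bigl(1_{U_d}-Q(U_d)\bigr)-x\bigl(1_{V_d}-Q(V_d)\bigr).$$

(iii) Let $\mathcal R=\{d,T'[1]\}$. It is satisfied by $Q(\cdot|T')$, and so $d$ is $T'$-feasible. It is also satisfied by $P(\cdot|T')*d$. The three postulates give
$$P*\mathcal R=Q*\mathcal R=Q(\cdot|T')*\mathcal R=Q(\cdot|T'),$$
$$P*\mathcal R=P(\cdot|T')*\mathcal R=(P(\cdot|T')*d)*\mathcal R=P(\cdot|T')*d.\qquad\square$$

**Proof of Proposition 7.** Label $T=\{1,2,3,4\}$ in any order. We write members of $\Delta_T$ as positive vectors up to scale, and omit $T$ from $M_T$ and $G_T$.

*Step 1. For distinct $i,j$ and $r>0$ there is $\gamma_{ij}(r)\in[0,1]$ such that*
$$g_{ij}(r):=(1-\gamma_{ij}(r))e_i-\gamma_{ij}(r)e_j\in G(\langle i:j\rangle_r).$$

Take $d=\langle1:2\rangle_r$. By Lemma 6(ii),
$$(p_1,p_2,p_3,p_4)*d=(rK,K,p_3,p_4),$$
where $K$ is a positive function of $p$, homogeneous of degree one. Lemma 6(iii) with $T'=123$ shows that $K$ does not depend on $p_4$. With $T'=124$ it shows that $K$ does not depend on $p_3$. Put $\kappa(u)=\log K(re^u,1)$.

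For $y\in(0,1)$ let $\mathcal R_y=\{d,\,13[y]\}$, which is $T$-feasible, and define
$$\Phi_y(\sigma,\tau)=(r,1,e^\sigma,e^\tau)*\mathcal R_y.$$
Multiplying coordinates 1 and 3 of the prior by $e^u$ and then adapting to $d$ does not affect the adaptation to $\mathcal R_y$. Hence
$$\Phi_y(\sigma,\tau)=\Phi_y(\sigma+u-\kappa(u),\ \tau-\kappa(u)).$$
So all $\Phi_y$ are invariant under the additive group $\Gamma\subseteq\mathbb R^2$ generated by the vectors $v(u)=(u-\kappa(u),-\kappa(u))$.

Suppose that $(a,b)\in\Gamma$ with $a,b>0$. Choose $s,t>0$ such that
$$\frac{(e^a-1)s}{r+s}=\frac{(e^b-1)t}{1+t}.$$
This is possible because each side takes all sufficiently small positive values. Then
$$\frac{r+e^as}{1+e^bt}=\frac{r+s}{1+t}.$$
The distinct distributions $(r,1,s,t)$ and $(r,1,e^as,e^bt)$ are therefore models of the same $\mathcal R_y$. Both are fixed by (S), which contradicts the invariance of $\Phi_y$.

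Thus $\Gamma$ misses the open positive quadrant. Two linearly independent vectors generate a lattice, and every such lattice meets that quadrant. So $\Gamma$ lies on a line through the origin. The coordinates of $v(u)$ differ by $u$, whence $v(u)=uv(1)$ and $\kappa(u)=\gamma u$ for a constant $\gamma$. Since neither $v(1)$ nor $-v(1)$ lies in the open quadrant, $0\le\gamma\le1$. Finally, $K=r^{-\gamma}p_1^\gamma p_2^{1-\gamma}$ is unchanged in the direction $(1-\gamma)e_1-\gamma e_2$.

*Step 2. A test for directions.* Let $(i,j,k,l)$ be an ordering of $T$, let $0<y<1$, and put
$$\mathcal R=\{\langle i:j\rangle_r,\ \{i,k\}[y]\},\qquad\gamma=\gamma_{ij}(r).$$
Suppose that $M(\mathcal R)\subseteq M(d')$, and that $Q^{th}*d'$ is independent of $t$ for some $Q\in\Delta_T$. We claim that
$$\ell(h):=\gamma(h_i-h_k)+(1-\gamma)(h_j-h_l)=0.\tag{A.1}$$

The kernel of $\ell$ is spanned by the independent vectors $1$, $g_{ij}(r)$ and $e_i+e_k$, so it lies in $G(\mathcal R)$. By Lemma 3, $Q^{th}*\mathcal R$ is independent of $t$. If $\ell(h)\ne0$, every member of $\Delta_T$ has the form $Q^{th+g}$ with $g\in\ker\ell$. Adaptation to $\mathcal R$ is then constant on $\Delta_T$. This contradicts (S), since $M(\mathcal R)$ is infinite.

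For $r=1$ and $y=1/2$, every model satisfies $\{i,l\}[1/2]$. Taking $h=e_i+e_l$ in (A.1) gives
$$\gamma_{ij}(1)=\tfrac12.\tag{A.2}$$

*Step 3. Fixing the ratios of three worlds.* Let $a=(a_1,a_2,a_3)$ be positive with sum one. Let $\mathcal R_a$ consist of all $\langle i:j\rangle_{a_i/a_j}$ with distinct $i,j\le3$. Its models in $\Delta_T$ are $(a_1,a_2,a_3,t)$, $t>0$. Let $H_a\subseteq G(\mathcal R_a)$ be the span of the corresponding vectors $g_{ij}(a_i/a_j)$.

By (S), $e_4\notin G(\mathcal R_a)$, so $(1,1,1,0)\notin H_a$. On the other hand, nonzero vectors supported in $12$, $23$ and $13$ cannot all be proportional. Hence $\dim H_a=2$, and
$$H_a=\{h:\ h_4=0,\ \mu_1h_1+\mu_2h_2+\mu_3h_3=0\}$$
for a unique $\mu=\mu(a)$ with $\mu_1+\mu_2+\mu_3=1$. Since $g_{ij}(a_i/a_j)\in H_a$,
$$\mu_i=\gamma_{ij}(a_i/a_j)\,(\mu_i+\mu_j).\tag{A.3}$$
As $\gamma_{ij}\in[0,1]$, no two of the $\mu_i$ have opposite signs. So they all lie in $[0,1]$.

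*Step 4. The number $\mu_k(a)$ depends only on $a_k$.* Let $\{i,j,k\}=\{1,2,3\}$, and put
$$d'=\langle\{i,j\}:k\rangle_{(1-a_k)/a_k},\qquad h=\mu_k(e_i+e_j)-(1-\mu_k)e_k\in H_a.$$
Take $Q\in M(\mathcal R_a)$. By Lemma 6(ii), the distribution $Q^{th}*d'$ gives $i$ and $j$ the ratio $a_i:a_j$. It also satisfies $d'$, so it lies in $M(\mathcal R_a)$. Since $M(\mathcal R_a)\subseteq M(d')$,
$$Q^{th}*d'=(Q^{th}*d')*\mathcal R_a=Q^{th}*\mathcal R_a=Q.$$

Now consider $\mathcal R=\{\langle4:i\rangle_{1/a_k},\ \{4,j\}[1-a_k]\}$. Each $z\in M(\mathcal R)$ satisfies
$$a_kz_4=z_i,\qquad a_k(z_4+z_j)=(1-a_k)(z_i+z_k).$$
These imply $a_k(z_i+z_j)=(1-a_k)z_k$, which is $d'$. Step 2 therefore applies with the ordering $(4,i,j,k)$ and yields
$$\gamma_{4i}(1/a_k)\,(1+\mu_k(a))=1.\tag{A.4}$$
Thus $\mu_k(a)=\varphi_k(a_k)$ for some function $\varphi_k:(0,1)\to[0,1]$.

*Step 5. The slopes.* Since the $\mu_k$ sum to one, $\varphi_1(s)+\varphi_2(t)$ depends only on $s+t$. So
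$$\varphi_1(s+\delta)-\varphi_1(s)=\varphi_2(t+\delta)-\varphi_2(t)\qquad(s,t,\delta>0,\ s+t+\delta<1).$$
Apply this at $s$ and at $s+\delta$ with the same small $t$. It follows that $\varphi_1$ satisfies Jensen's midpoint equation. Being bounded, it is affine [1]. The same holds for $\varphi_2$ and $\varphi_3$, and the displayed identity makes the slopes equal.

By (A.2) and (A.3), $a_i=a_j$ implies $\mu_i=\mu_j$. Hence $\varphi_k(t)=\theta t+\beta$ for all $k$, with $\theta+3\beta=1$. Equation (A.3) now gives
$$\varepsilon\theta a_1+\beta=\gamma_{12}(a_1/a_2)\bigl(\varepsilon\theta(a_1+a_2)+2\beta\bigr)\qquad(0<\varepsilon\le1).$$
If $\theta\ne0$, comparing coefficients of $\varepsilon$ shows that $\gamma_{12}(r)=r/(1+r)$ for all $r$. If $\theta=0$, then $\beta=1/3$ and $\gamma_{12}\equiv1/2$.

The labelling was arbitrary, so every $\gamma_{ij}$ is one of these two functions. But $\theta=0$ and (A.4) would give $\gamma_{41}(r)=3/4$ for all $r>1$, which fits neither. Therefore $\gamma_{12}(r)=r/(1+r)$, and $g_{12}(r)$ is the function $f_d$ of $d=\langle1:2\rangle_r$. □

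**Proof of Proposition 8.** Let $P\in\Delta_\Omega$. First take $d=\langle i:j\rangle_r$ and put $\lambda=\log(rp_j/p_i)$. For every four-element set $T$ containing $i$ and $j$, Lemma 6(iii) and Proposition 7 give
$$(P*d)(\cdot|T)=P(\cdot|T)^{\lambda f_d}.$$
These sets cover $\Omega$ and all contain $i$. Hence $P*d=P^{\lambda f_d}$, and $d$ is entropic on $\Omega$.

For positive $Q$ and $|A|\ge2$, define
$$\mathcal R(Q,A)=\{\langle i:j\rangle_{q_i/q_j}:\ i,j\in A,\ i\ne j\}.$$
Its members are entropic, and
$$L(\mathcal R(Q,A))=\{h:\ h=0\text{ outside }A,\ E_Qh=0\}.\tag{A.5}$$

Now let $d$ be any satisfiable conditional with $0<x<1$. Then $U_d$ and $V_d$ are nonempty, so $d$ is $\Omega$-feasible. If $A_d=\Omega$, use Lemma 6(i). Otherwise put $Q=P*d$. Lemma 6(ii) gives $Q=P^h$ with $h=\alpha1_{U_d}+\beta1_{V_d}$. Lemma 5(iii) gives $Q=P^{h'}$ with $h'\in L(\mathcal R(Q,A_d))$.

The difference $h-h'$ is constant and vanishes outside $A_d$, so $h=h'$. By (A.5), $\alpha x+\beta(1-x)=0$, that is, $h=(\alpha-\beta)f_d$. Thus $Q=P*_ed$, and Lemma 5(ii) completes the proof. □

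**Proof of Theorem 9.** ME satisfies (J) and (S) by Proposition 1. For (P3), note that $P*_e\mathcal R_1$ has the largest support among the models $Q\ll P$ of $\mathcal R_1$. Passing to it therefore loses no model of $\mathcal R_1\cup\mathcal R_2$. Since $L(\mathcal R_1)\subseteq L(\mathcal R_1\cup\mathcal R_2)$, Proposition 1 gives (P3).

Conversely, assume the three postulates, and let $(P,\mathcal R)$ be a problem. Put $E=P*_e\mathcal R$, let $T$ be its support, and let $\mathcal R'=\mathcal R\cup\{T[1]\}$. Choose a positive $P_0$ whose conditioning on the support of $P$ is $P$. By Lemma 3(ii) and (J), $P_0*\mathcal R'=P*\mathcal R'$. By Lemma 3(i), $P*\mathcal R$ satisfies $\mathcal R'$. Hence
$$P_0*\mathcal R'=P*\mathcal R'=(P*\mathcal R)*\mathcal R'=P*\mathcal R.$$

By Proposition 1, $E=P_0^h(\cdot|T)$ with $h=\sum_{d\in\mathcal R}\lambda_df_d$. If $d$ has probability $0$ or $1$, then $f_d$ vanishes on $T$, and we take $\lambda_d=0$. Every other $d\in\mathcal R$ is entropic on $\Omega$. For such $d$ and any positive $P_1$,
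$$P_1^{tf_d}*\mathcal R'=(P_1^{tf_d}*d)*\mathcal R'=(P_1*d)*\mathcal R'=P_1*\mathcal R'.$$
Applying this to the terms of $h$ one at a time, we obtain
$$P*\mathcal R=P_0^h*\mathcal R'=(P_0^h*T[1])*\mathcal R'=E*\mathcal R'=E.$$

For $N\le2$, the set $M(P,\mathcal R)$ is a single point or contains $P$, so Lemma 3(i) and (S) determine the posterior. □

**Proof of Theorem 10.** Put $f_d=f$ and $A_d=\operatorname{supp}f$ for $d=\langle f\rangle$. Proposition 1, Lemmas 3, 5 and 6(iii), and the verification of the postulates for ME carry over unchanged. Proposition 8 still applies to conditionals.

A function $f$ that does not take both signs vanishes on the support of every model of $\langle f\rangle$. The proof of Theorem 9 therefore applies once we know that $\langle f\rangle$ is entropic on $\Omega$ whenever $f$ takes both signs. We prove this by induction on the size of $A=\operatorname{supp}f$.

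If $f$ is a multiple of the function of a conditional, the claim follows from Proposition 8 and Lemma 5(i). This covers $|A|=2$. For the remaining cases, let $P$ be positive and $Q=P*\langle f\rangle$.

*Case $|A|=3$.* After relabelling and possibly changing sign, $A=123$ and $f(1)>0>f(2)\ge f(3)$. If $f(2)=f(3)$, then $f$ is a multiple of the function of a conditional. So assume $f(2)>f(3)$.

Put $\mathcal R=\mathcal R(Q,A)$. By Lemma 5(iii), $Q=P^h$ with $h\in L(\mathcal R)$. Let $a=Q(\cdot|A)$ and $y=-f(2)/(f(1)-f(2))$. The constraint gives
$$(f(1)-f(2))(a_1-y)=(f(2)-f(3))a_3>0,$$
so $0<y<a_1$. We can therefore choose a positive $Q'$ with $Q'(\cdot|A)=a$ and $q'_1=y$.

Put $P'=(Q')^{-h}$. Then $P'(\cdot|A)=P(\cdot|A)$, and by Lemma 6(iii) the distribution $P'*\langle f\rangle$ satisfies $\mathcal R$. Using (S), Lemma 3(ii) and Lemma 5(ii) in turn,
$$P'*\langle f\rangle=(P'*\langle f\rangle)*\mathcal R=P'*\mathcal R=Q'.$$
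Now write
$$f=(f(1)-f(2))(e_1-y)+f',\qquad f'=(f(3)-f(2))e_3-f(2)1_{\Omega\setminus A}.$$
The function $f'$ is a multiple of that of a conditional $\langle3:\Omega\setminus A\rangle_r$. The distribution $Q'$ satisfies $\langle f\rangle$ and the fact $\{1\}[y]$, so it satisfies this conditional too. Lemma 5(iii), applied to $P'$, gives $h\in\operatorname{span}(1,e_1,f)$.

Since $h$ vanishes outside $A$, the coefficient of $1$ is zero. Since $E_Qh=E_Qf=0$, so is that of $e_1$. Thus $h$ is a multiple of $f$.

*Case $|A|\ge4$.* Assume $123\subseteq A$, and put $u_j=e_1/q_1-e_j/q_j$ for $j=2,3$. The functions $u_j$ and $f-f(1)q_1u_j$ are nonzero, have $Q$-mean zero, and have smaller support than $f$. Their constraints are entropic by induction. Lemma 5(iii) gives
$$\log(Q/P)\in\operatorname{span}(1,f,u_2)\cap\operatorname{span}(1,f,u_3).$$
The functions $1,f,u_2,u_3$ are independent: only $1$ has nonzero $Q$-mean, and $f$ is not supported in $123$. So the intersection is $\operatorname{span}(1,f)$.

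In both cases $Q=P*_e\langle f\rangle$, and Lemma 5(ii) completes the induction. □

**Proof of Proposition 11.** (i) Call a problem *exceptional* if $P$ is positive and $M(P,\mathcal R)$ is an open segment $\{Q\in\Delta_\Omega:q_i=rq_j\}$. For these problems choose the model that keeps the probability of the third world. Use ME for all others. Postulate (S) is clear, and (J) holds because a single fact is never exceptional.

For (P3), let $\mathcal R_1\subseteq\mathcal R$. If neither $(P,\mathcal R_1)$ nor $(P,\mathcal R)$ is exceptional, only ME is used. If $(P,\mathcal R_1)$ is exceptional, then $P*\mathcal R_1$ is positive, and $M(P,\mathcal R)$ is the same segment or a single point. If only $(P,\mathcal R)$ is exceptional, then $M(P,\mathcal R_1)=\Delta_\Omega$ and $P*\mathcal R_1=P$. In each case (P3) follows. The operator differs from ME for the uniform prior and $\langle1:2\rangle_3$.

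(ii) Use ME except in the single problem with uniform prior and $\mathcal R=\{\langle1:2\rangle_3\}$. There, choose any other model.

(iii) Let $T$ be the support of the members of $M(P,\mathcal R)$. The space $L=\mathbb R1+L(\mathcal R)|_T$ consists of the functions whose expectation is constant on $M(P,\mathcal R)$. Let $\widehat L$ be the smallest subspace of $\mathbb R^T$ that contains $L$ and is defined over the rationals. Choose $P^\circ\in\Delta_T$ proportional to the exponential of the orthogonal projection of $\log P|_T$ onto $\widehat L^\perp$. Define
$$P*\mathcal R=P^\circ*_e\mathcal R.$$

This depends only on $P$ and $M(P,\mathcal R)$, so (P4) holds. On $T$ we have $\log((P*\mathcal R)/P)\in\widehat L$. The span of $1$ and all $1_{U_d},1_{V_d}$ is rational and contains $L$, so it contains $\widehat L$. This gives (P1).

For $\mathcal R_1\subseteq\mathcal R$, with corresponding objects $T_1\supseteq T$ and $L_1$, restriction to $T$ is a rational linear map sending $L_1$ into $L$. It therefore sends $\widehat L_1$ into $\widehat L$. So $P$ and $P*\mathcal R_1$ lead to the same $P^\circ$ for $\mathcal R$, which is (P3).

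For $\langle1:2\rangle_r$ with irrational $r$ and positive priors, $\widehat L=\operatorname{span}(1,e_1,e_2)$. If $Q$ is a positive model, then $Q^{e_1+e_2}$ is a different model with the same posterior. Hence (S) fails.

(iv) We apply the Itakura–Saito distance, which also occurs in [3], to unnormalized vectors. With $T$ as above, minimize
$$\sum_{i\in T}(z_i/p_i-\log z_i)$$
over the positive $z\in\mathbb R^T$ orthogonal to $L(\mathcal R)|_T$, and normalize the minimizer. The objective is strictly convex and tends to infinity at the boundary of the orthant and at infinity. So the minimizer exists, and it is the unique feasible $z$ with
$$(1/z_i-1/p_i)_{i\in T}\in L(\mathcal R)|_T.$$

Scaling $p$ scales $z$ by the same factor. The displayed condition now gives (S) and ordinary conditioning. Adding the conditions for two successive adaptations gives (P3).

For positive $P$ with $p_1\ne p_2$ and a fact $12[y]$ with $0<y<1$ and $y\ne p_1+p_2$, the same nonzero number is added to $1/p_1$ and $1/p_2$. Their ratio changes, so (J) fails. □

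**Proof of Theorem 12.** All priors are positive until the last step. Write $r=x/(1-x)$.

*Step 1. Each of (P3) and (P4) implies that $c_0=c_1=1$ and that $\psi(x,\cdot)$ is additive.* Put
$$d_1=12\rightsquigarrow\{1\}[1],\qquad d_0=12\rightsquigarrow\{2\}[0].$$

For (P3) the claim is [7, Theorem 26]; we give a proof for our form of (P2). Adapting twice to $d_1$ gives $c_1^2=c_1$, and likewise $c_0^2=c_0$. Next let
$$\mathcal R_1=\{\langle12:3\rangle_r\},\qquad\mathcal R_2=\{(\Omega\setminus\{2\})[1]\}.$$
Adapting to $\mathcal R_1$ and then to the union uses the parameters
$$\lambda=\log\frac{rp_3}{p_1+p_2},\qquad\nu=\log\frac{p_1+p_2}{p_1}.$$
Direct adaptation uses $\lambda+\nu$. Comparing the ratio of worlds 3 and 4 gives
$$\psi(x,\lambda+\nu)=\psi(x,\lambda)+\psi(x,\nu)\tag{A.6}$$
for all real $\lambda$ and all $\nu>0$. The choices $\lambda=0$ and $\lambda=-\nu$ show that $\psi(x,\cdot)$ is odd, so (A.6) holds for all $\nu$.

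Now assume (P4) instead. The sets $\{d_0\}$, $\{d_1\}$ and $\{d_0,d_1\}$ have the same models. So $c_0=c_1=c_0c_1$, and both constants are $1$. The sets
$$\{\langle1:2\rangle_r,\ \langle3:4\rangle_r\}\quad\text{and}\quad\{\langle1:2\rangle_r,\ \langle13:24\rangle_r,\ 34\rightsquigarrow34[1]\}$$
also have the same models. The first uses the parameters $\lambda_1=\log(rp_2/p_1)$ and $\lambda_2=\log(rp_4/p_3)$, which can be any real numbers. Let the second use $\lambda$ and $\nu$.

World 5 shows that the normalizing constants agree. The ratios $3:4$ and $1:2$ give $\nu=\lambda_2$ and $\lambda+\nu=\lambda_1$. World 2 then gives (A.6).

In either case, continuity yields $\psi(x,\lambda)=-\gamma(x)\lambda$ with $\gamma$ continuous. Thus $w_d=\exp(\lambda_dg_d)$ for $0<x<1$, where
$$g_d=1_{U_d}-\gamma(x)1_{A_d}.$$

*Step 2. A dimension count.* Let $\mathcal R$ be an $\Omega$-feasible set of $n$ conditionals with probabilities in $(0,1)$. We claim that if $1$ and the $f_d$ are linearly independent, then so are $1$ and the $g_d$.

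Indeed, $M_\Omega(\mathcal R)$ then has dimension $N-1-n$. Every positive prior has the form $Q^{-h}$ with $Q\in M_\Omega(\mathcal R)$ and $h$ in the span of the $g_d$. If this span had dimension less than $n$ modulo constants, $\Delta_\Omega$ would be a smooth image of a manifold of dimension less than $N-1$. That is impossible.

*Step 3. The slope.* For $x_1,x_2,x,y\in(0,1)$ consider
$$12\rightsquigarrow\{1\}[x_1],\quad34\rightsquigarrow\{3\}[x_2],\quad1234\rightsquigarrow12[x],\quad56\rightsquigarrow\{5\}[y].$$
The first three form the configuration of [7, Proposition 28]. Choose a positive model $Q$ of all four, and add the facts $135[Q(135)]$ and $246[Q(246)]$. Consider the seven vectors
$$1,\quad1_{135},\quad1_{246},\quad e_1-a_11_{12},\quad e_3-a_21_{34},\quad1_{12}-a1_{1234},\quad e_5-b1_{56}.\tag{A.7}$$
For $(a_1,a_2,a,b)=(x_1,x_2,x,y)$, they span the same space as $1$ and the $f_d$. For the $\gamma$-values of these four numbers, they span the same space as $1$ and the $g_d$.

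Because of world 7, the vectors (A.7) are dependent exactly when some nonzero $\mu\in\mathbb R^6$ is orthogonal to the last six. Orthogonality to the first five of these six forces $\mu$ to be a multiple of
$$\bigl(aa_1,\ a(1-a_1),\ (1-a)a_2,\ (1-a)(1-a_2),\ -m,\ m-1\bigr),$$
where $m=aa_1+(1-a)a_2$. This vector is orthogonal to the last one exactly when $b=m$. Step 2 therefore gives
$$\gamma(y)=\gamma(x)\gamma(x_1)+(1-\gamma(x))\gamma(x_2)\quad\Longrightarrow\quad y=xx_1+(1-x)x_2.\tag{A.8}$$

Taking $x_1=x_2$ shows that $\gamma$ is injective, so its range is an open interval. Fix $x$. For $x_1,x_2$ close enough to $1/2$, the premise of (A.8) has a solution $y$, and hence
$$\gamma(xx_1+(1-x)x_2)=\gamma(x)\gamma(x_1)+(1-\gamma(x))\gamma(x_2).\tag{A.9}$$

For $x=1/2$, interchanging distinct $x_1$ and $x_2$ gives $\gamma(1/2)=1/2$. So $\gamma$ satisfies Jensen's equation near $1/2$, and it is affine there with nonzero slope. For arbitrary $x$, inserting distinct $x_1,x_2$ sufficiently near $1/2$ into (A.9) now gives $\gamma(x)=x$.

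*Step 4.* We have shown that $g_d=f_d$ and $c_0=c_1=1$. For any explicit problem, the posterior in (P2) is therefore a model of the form described in Proposition 1. It equals $P*_e\mathcal R$. □

**Proof of Corollary 13.** ME satisfies all four postulates, so Theorem 12 gives sufficiency. By Proposition 11(iii), (P2) cannot be omitted.

It remains to exclude $\{(\mathrm{P1}),(\mathrm{P2})\}$. With $x_d$ denoting the probability of $d$, put
$$P*\mathcal R=P^w*_e\mathcal R,\qquad w=\sum_{d\in\mathcal R}x_d(1-x_d)1_{A_d}.$$
This operator satisfies (P2), and hence (P1), with $\psi(x,\lambda)=x(1-x)-x\lambda$ and $c_0=c_1=1$. It changes the uniform prior on adaptation to $\langle1:2\rangle_1$, so it is not ME. □
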